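# Interleaved Communication Areas Attain the Order-Optimal Trade-off Between Area Size and Equilibrium Loss in Linearized Distribution System Management

Claude

*Autonomous unpublished manuscript*

*Abstract*—When distributed energy resources (DERs) are split into areas that cannot exchange information, feedback control settles away from the network-wide optimum. We determine, up to constant factors, how small this loss can be made by choosing both the areas and their controllers. The model is linear, with $N$ buses, one measured quantity per bus, bounded sensitivities, loads and capacities, and strongly convex costs with fixed weights. The loss is the worst-case excess cost per bus at a closed-loop equilibrium. For areas of at most $s\le N/100$ buses, the optimal loss is of order $s^{-2}+N^{-1}$ for the worst plant, $s^{-3}+s^{-1}N^{-1}$ for the worst feeder with a common R/X ratio, and $s^{-5}+s^{-3}N^{-1}$ for a uniform line feeder. The lower bounds cover every partition and all nonlinear controllers that have rest points. They are attained by projected-gradient feedback on areas that need not be contiguous. On the uniform line, by contrast, contiguous areas of at most $N/2$ buses lose a constant. The upper bounds persist under bounded-delay asynchronous updates, up to additive terms for load drift and measurement mismatch.

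## I. Introduction

Distribution system management (DSM) adjusts the power injections of DERs so that a network quantity, typically the voltage profile, stays near a target at low cost. Exact optimization generally needs information from the whole network. Ownership, privacy and controller capacity often limit how many DERs can share their measurements.

Zhang, Shi, Zhu, Dall'Anese and Başar [1] modeled this situation by a *locally connected* communication network, in which the buses are partitioned into areas and no message crosses between areas. They studied the resulting game and computed its loss of efficiency for several partitions of a test feeder. Their aim was to quantify the trade-off between performance and communication. The companion paper [2] leaves the effect of the communication structure on efficiency as future work.

Related results give parts of the picture. Purely local controllers can have equilibria that violate attainable voltage limits [3]. The suboptimality of decentralized feedback optimization has been bounded from above for weakly coupled plants [4]. Stable controllers exist for arbitrary communication graphs [5], and the benefit of additional links has been evaluated numerically [5], [6]. Areas are usually formed from electrically close buses [7], [8]. We know of no earlier matching upper and lower bounds on the loss as a function of the area size.

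This paper gives such bounds. It shows that a good area is a representative sample of the network, rather than a neighborhood in it. We therefore allow communication links that do not follow power lines, as in [5] but not in [1]. An aggregator that reaches scattered DERs through a cellular network is an example.

For the linear model of Section II, with bounded loads and fixed cost weights, our contributions are the following.

- We find the optimal worst-case equilibrium loss for areas of at most $s\le N/100$ buses (Theorem 2). The rate changes at $s=\sqrt N$:

| Plant | $s\le\sqrt N$ | $s\ge\sqrt N$ |
|---|---|---|
| Worst bounded sensitivity matrix | $s^{-2}$ | $N^{-1}$ |
| Worst feeder with a common R/X ratio | $s^{-3}$ | $s^{-1}N^{-1}$ |
| Uniform line | $s^{-5}$ | $s^{-3}N^{-1}$ |

- On the uniform line, we find the value of communication links (Theorem 3). With $N-K$ links and $K\ge200$, the optimal loss is of order $K/N$ if the links follow the power lines. It is of order $(K/N)^5+K^3/N^4$ if they can be placed freely.

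- We show that the upper bounds are reached by a bounded-delay asynchronous algorithm, with no monotonicity assumption on its update map (Theorem 4).

The main technical result is a partition theorem (Theorem 1). It divides the buses into disjoint small sets that simultaneously estimate the network-wide gradient, with the accuracy of randomized quadrature, for all loads at once. Hiding functions with random signs, and correcting an approximation by sampling its residual, are ideas from Monte Carlo integration [9], [10]. Repeated Kadison–Singer halving has been used to select a single sampling set [11], [12]. Here every bus must belong to exactly one set, and the worst load is chosen after the sets are fixed.

Section II states the model. Section III develops the lower bounds, and Section IV constructs the areas. Section V derives the trade-offs. Section VI treats asynchronous and dynamic operation, and Section VII concludes.

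## II. Modeling and Problem Formulation

Unmarked norms are Euclidean or spectral norms.

### A. Distribution system management

Let $\mathcal N=\{1,\dots,N\}$ be the buses other than the substation, which is bus 0. Bus $j$ controls $x_j=(p_j,q_j)\in\mathcal X_j$ and measures a scalar $z_j$. Put $\mathcal X=\prod_j\mathcal X_j$. As in [1], $z=Hx+\bar z$ with $H\in\mathbb R^{N\times2N}$, and the target profile is $\mu$.

The operating point is generated by an unknown load $d\in\mathbb R^{2N}$ through $\bar z=\mu-Hd$. The error and the network-wide cost are
$$
e=z-\mu=H(x-d),\qquad U(x)=\frac\eta2\|e\|^2+\gamma\sum_{j}C_j(x_j),\tag{1}
$$
where $\eta,\gamma>0$. Let $x^o$ minimize $U$ over $\mathcal X$. Let $H_{ij}\in\mathbb R^{1\times2}$ be the sensitivity of $z_i$ to $x_j$.

**Assumption 1.**

1. *$\|H_{ij}\|\le1/N$ for all buses $i,j$.*
2. *Each $\mathcal X_j$ is a nonempty closed convex subset of the unit disc. Each $C_j$ is nonnegative and $\nu$-strongly convex, with an $L$-Lipschitz gradient.*
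3. *$\|d\|\le2\sqrt N$.*

The first item fixes the unit of $z$, so that all DERs together move a measurement by at most one. It implies $\|H\|\le\|H\|_F\le1$. Put $\tau=\eta/(\gamma\nu)$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\eta$ and $\gamma\nu$ in these units.

A *feeder* is a connected network on $\{0\}\cup\mathcal N$, radial or meshed, whose lines have a common R/X ratio. Let $Y$ be its Laplacian, weighted by inverse impedance magnitudes, with row and column 0 removed. Put $Z=Y^{-1}$. The linearized voltage sensitivities are
$$
H_{ij}=Z_{ij}\,a^T,
$$
where the unit vector $a\in\mathbb R^2$ is determined by the R/X ratio. We require $Z_{jj}\le1/N$, which gives the first item of Assumption 1.

A feeder has *depth parameter* $D\in[1,N]$ if the buses of $\mathcal N$ are connected, without passing through bus 0, by lines of impedance at most $1/(ND)$.

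The *uniform line* is the path $0,1,\dots,N$ with impedance $1/(2N)$ on $(0,1)$, representing the transformer, and $1/(2N^2)$ on every other line. It has depth parameter $N$.

### B. Locally connected communication network

Let $\Pi=\{A_\kappa\}$ be a partition of $\mathcal N$ into areas. A subscript $\kappa$ denotes restriction to $A_\kappa$.

A *semi-local scheme* assigns to each area and each local error $e_\kappa$ a nonempty set $\mathcal R_\kappa(e_\kappa)\subseteq\mathcal X_\kappa$. These are the injections at which the area's controller can rest while it measures $e_\kappa$. The sets may depend arbitrarily on $H$, on $\Pi$, and on the costs and capability sets of all buses. They may not depend on $d$.

An *equilibrium* for the load $d$ is a point $x$ such that
$$
x_\kappa\in\mathcal R_\kappa\big([H(x-d)]_\kappa\big)\quad\text{for every }\kappa .
$$
We consider schemes that have an equilibrium for every admissible load. Define
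$$
\mathcal L(H,\Pi)=\inf_{\text{schemes}}\ \sup\ \frac{U(x)-U(x^o)}N,\qquad
\mathcal L_s(H)=\min_{\Pi:\ \max_\kappa|A_\kappa|\le s}\mathcal L(H,\Pi).\tag{2}
$$
The supremum is over the costs, capability sets and loads allowed by Assumption 1, and over all equilibria $x$.

**Remark 1.** This model includes the game of [1] and nonlinear droop rules. By Brouwer's theorem, it also includes every continuous time-invariant controller with a finite-dimensional compact convex state space. As in [3], all equilibria count, whether stable or not. Controllers that probe the grid forever are not covered.

## III. Limits of Semi-Local Control

### A. Hidden load patterns

**Definition 1.** *Suppose that $H_{ij}a\ge1/(3N)$ for all $i,j$ and some unit vector $a$. A bump family of size $b$ and strength $\sigma$ consists of disjoint sets $\mathcal B_1,\dots,\mathcal B_b\subseteq\mathcal N$ and orthogonal vectors $u_1,\dots,u_b\in\mathbb R^{2N}$ with $\sum_\ell\|u_\ell\|^2\le N$. Each $Hu_\ell$ is nonnegative, vanishes outside $\mathcal B_\ell$, and has entries summing to at least $\sigma N/b$.*

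**Lemma 1.** *[Hidden Bumps] Let $H$ have such a family. Consider some areas of $\Pi$ that contain $n$ buses in total.*

1. *If each of these areas is disjoint from at least half of the sets $\mathcal B_\ell$, then $\mathcal L(H,\Pi)\gtrsim\sigma^2n/(Nb)$.*
2. *If their union is disjoint from at least half of the sets, then $\mathcal L(H,\Pi)\gtrsim\sigma^2n/N$.*

**Proof.** Let every $\mathcal X_j$ be the unit disc, and let $C_j(x_j)=\frac\nu2\|x_j\|^2$. Given a scheme, select one element from each set $\mathcal R_\kappa(e_\kappa)$.

Put $\vartheta=\min\{1,1/\tau\}$. For signs $\varepsilon_\ell\in\{\pm1\}$, let
$$
u=\vartheta\sum_\ell\varepsilon_\ell u_\ell,\qquad e=Hu.
$$
Let $x$ consist of the selected responses to $e$, and put $d=x-u$. Then $\|d\|\le2\sqrt N$, and $x$ is an equilibrium for $d$.

Let $\mathbb P$ be the projection onto $\mathcal X$. The map $y\mapsto y-\mathbb P[-\tau H^TH(y-d)]$ is $(1+\tau)$-Lipschitz and vanishes at $x^o$. At $y=x$ the projection is inactive, because $\|(H^Te)_j\|\le\|e\|/\sqrt N\le\vartheta$ for each bus $j$. Strong convexity gives
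$$
U(x)-U(x^o)\ge\frac{\gamma\nu}2\|x-x^o\|^2\ge\frac{\gamma\nu}{2(1+\tau)^2}\|x+\tau H^Te\|^2.\tag{3}
$$
At bus $j$, the component of the last vector along $a$ is
$$
a^Tx_j+\tau\vartheta\sum_\ell\varepsilon_\ell\,c_{j\ell},\qquad c_{j\ell}=a^T(H^THu_\ell)_j\ge\frac\sigma{3b}.\tag{4}
$$
The response $x_j$ does not depend on the signs of the bumps that its area misses.

For the first claim, draw the signs independently and uniformly. At each of the $n$ buses, the mean square of (4) is at least $(\tau\vartheta)^2(b/2)\sigma^2/(9b^2)$.

For the second, fix the signs of the bumps that meet the union. Give all the other bumps one common random sign. The mean square of (4) is then at least $(\tau\vartheta)^2\sigma^2/36$.

In each case, some choice of signs gives the claim by (3). ∎

Suppose that all areas have at most $s$ buses and that $b=2s$. The first claim applies with $n=N$. The second applies to a union of areas with between $s/2$ and $s$ buses. Such a union exists: either one area has at least $s/2$ buses, or areas can be added until the total first reaches $s/2$. Hence a bump family of size $2s$ and strength $\sigma$ gives
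$$
\mathcal L_s(H)\gtrsim\sigma^2\Big(\frac1s+\frac sN\Big).\tag{5}
$$

### B. Hard instances

**Lemma 2.** *Let $b$ be an integer with $1\le b\le(N-1)/4$. Bump families of size $b$ exist as follows:*

1. *for some $H$ satisfying Assumption 1, with $\sigma\gtrsim b^{-1/2}$;*
2. *for some radial feeder with any prescribed depth parameter $D$, with $\sigma\gtrsim\min\{1/b,\ N/(Db^2)\}$;*
3. *for the uniform line, with $\sigma\gtrsim b^{-2}$.*

**Proof.** For the first item, choose disjoint sets $\mathcal B_\ell$ of $\lfloor N/b\rfloor$ buses. The vectors
$$
w_\ell(j)=\cos\big(\pi\ell(j-\tfrac12)/N\big),\qquad 1\le\ell\le b,
$$
are orthogonal, have zero sum, and have squared norm $N/2$. Put $H_{ij}=(2+w_\ell(j))a^T/(3N)$ for $i\in\mathcal B_\ell$, and $H_{ij}=2a^T/(3N)$ in the remaining rows. With $(u_\ell)_j=w_\ell(j)a/\sqrt b$, the vector $Hu_\ell$ equals $1/(6\sqrt b)$ on $\mathcal B_\ell$ and zero elsewhere.

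For the other items, consider $4k$ consecutive buses on an unbranched section of a radial feeder with line impedance $\chi$. Inject $-a$ at the first $k$ and the last $k$ buses, and $+a$ at the middle $2k$. The total injection is zero, so no power flows outside the section. The error is zero at its first bus, and
$$
e_{i+1}-e_i=\chi\cdot\begin{cases}i,&1\le i\le k,\\2k-i,&k\le i\le3k,\\i-4k,&3k\le i<4k.\end{cases}
$$
Thus $e$ is nonnegative and vanishes outside the section. It is at least $\chi k^2/2$ on the middle $2k$ buses, so
$$
\sum_ie_i\ge\chi k^3.\tag{6}
$$
Take $k=\lfloor(N-1)/(4b)\rfloor\ge N/(10b)$. Then $b$ disjoint sections give strength $\sigma\ge\chi k^2/10$.

On the uniform line, place the sections consecutively from bus 2. This proves the third item.

For the second, join bus 1 to bus 0 with impedance $1/(2N)$. Attach $b$ paths of $4k$ buses to bus 1, and attach any remaining buses to bus 1 as leaves. Give all these lines the impedance $\chi=1/(2N\max\{D,4k\})$.

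In both feeders $1/(2N)\le Z_{ij}\le1/N$, as required. ∎

**Remark 2.** In the feeder examples, a bump changes no net injection or line flow outside its section. The feeder lower bounds therefore remain valid if areas also measure these quantities locally. The loads used there satisfy $\|d_j\|\le2$ at every bus.

## IV. Design of the Communication Areas

### A. Gradient feedback with a designed gain

A *gain* for $\Pi$ is a matrix $M\in\mathbb R^{N\times2N}$ with $M_{ij}=0$ whenever buses $i$ and $j$ lie in different areas. Define
$$
\Phi_M(x)=\eta M^Te+\gamma\nabla C(x),\qquad \Delta=\|(H-M)^TH\|,\tag{7}
$$
where $C=\sum_jC_j$. Each area can evaluate its part of $\Phi_M$ from its own measurements and costs. The algorithm of [1] uses the block diagonal part $\tilde H$ of $H$ as its gain.

The update $x\leftarrow\mathbb P[x-\epsilon\Phi_M(x)]$ defines a semi-local scheme, in which $\mathcal R_\kappa(e_\kappa)$ consists of the minimizer of $\eta e_\kappa^TM_{\kappa\kappa}x_\kappa+\gamma\sum_{j\in A_\kappa}C_j(x_j)$ over $\mathcal X_\kappa$. Its equilibria are the solutions of
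$$
\langle\Phi_M(x),y-x\rangle\ge0\quad\text{for all }y\in\mathcal X.
$$

**Lemma 3.** *[Loss of a Gain] An equilibrium exists, and it is unique if $\tau\Delta<1$. Every equilibrium satisfies*
$$
U(x)-U(x^o)\le\frac{\eta\tau}2\|(H-M)^Te\|^2\le\frac92\eta\tau\Delta^2N.\tag{8}
$$

**Proof.** Existence follows from Brouwer's theorem. Since $\nabla U=\Phi_M+\eta(H-M)^Te$, the map $\Phi_M$ is strongly monotone when $\eta\Delta<\gamma\nu$, which gives uniqueness. At an equilibrium, strong convexity yields
$$
U(x^o)\ge U(x)-\eta\|(H-M)^Te\|\,\|x^o-x\|+\frac{\gamma\nu}2\|x^o-x\|^2.
$$
Minimizing over $\|x^o-x\|$ gives the first inequality. The second follows from $\|x-d\|\le3\sqrt N$. ∎

The design problem is thus to make $\Delta$ small. The relevant property of the plant is the following.

**Definition 2.** *The matrix $H$ has resolution $\omega>0$ at level $r$ if*
$$
\|Hu\|_\infty^2\le\frac rN\big(\|Hu\|^2+\omega^2\|u\|^2\big)\quad\text{for all }u.\tag{9}
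$$

Equivalently, the diagonal entries of $H(H^TH+\omega^2I)^{-1}H^T$ are at most $r/N$. These are the ridge leverage scores used in kernel approximation [13].

**Lemma 4.** *[Resolution of Plants and Feeders] Let $r\ge2$. Condition (9) holds with*

1. *$\omega=r^{-1/2}$ for every $H$ satisfying Assumption 1;*
2. *$\omega=2/r$ for every feeder;*
3. *$\omega=\min\{2/r,\ 4N/(Dr^2)\}$ for every feeder with depth parameter $D$.*

**Proof.** Each row of $H$ has squared norm at most $1/N$, which proves the first item.

For a feeder, put $e=Hu$ and $w_j=a^Tu_j$. Then $Ye=w$ and $\|w\|\le\|u\|$. Let
$$
\theta=\|e\|\sqrt{r/(2N)},\qquad S=\{i:e_i>\theta\}.
$$
Then $|S|<2N/r\le N$. The matrix $Y$ has nonpositive off-diagonal entries and nonnegative row sums, so $Y_{SS}(e_S-\theta\mathbf 1)\le w_S$ entrywise.

By the maximum principle, the entries in row $i$ of $(Y_{SS})^{-1}$ lie between zero and the diagonal entry. That entry is the effective impedance from $i$ to the buses outside $S$, including bus 0. It is at most $Z_{ii}\le1/N$. With depth parameter $D$, it is also at most $2/(rD)$, because a path of at most $|S|$ lines of impedance at most $1/(ND)$ leaves $S$.

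If $g$ denotes either bound, then $e_i\le\theta+g\sqrt{2N/r}\,\|u\|$ for every $i$. Applying the same argument to $-u$ and squaring gives (9) with $\omega=2Ng/r$. ∎

### B. Auxiliary results

We use two published theorems.

**Fact 1** ([14, Cor. 1.6]). *For vectors $v_i$ with $\|v_i\|^2\le\delta$, there are signs $\varepsilon_i$ such that*
$$
\Big\|\sum_i\varepsilon_iv_iv_i^T\Big\|\le4\Big(\delta\Big\|\sum_iv_iv_i^T\Big\|\Big)^{1/2}.
$$

**Fact 2** ([15, Thm. 1.4]). *Let $w_i$ be finitely many independent random vectors with finite support. If $\|\sum_i\mathbb Ew_iw_i^T\|\le c$ and $\mathbb E\|w_i\|^2\le c$ for all $i$, then some outcome satisfies $\|\sum_iw_iw_i^T\|\le4c$.*

In [15] the expectations sum to the identity. The form above follows by scaling and adding deterministic vectors.

The next lemma is a weighted form of the upper barrier argument of Batson, Spielman and Srivastava [16].

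**Lemma 5.** *[Barrier Step] Let $\bar B\succeq0$ be nonzero. For $\Theta\prec\lambda I$, put $\phi(\Theta,\lambda)=\operatorname{tr}[\bar B(\lambda I-\Theta)^{-1}]$, and suppose that $\phi(\Theta,\lambda)\le1/20$. Let $B\succeq0$ be random with $\mathbb EB\preceq\bar B$, and put $\lambda'=\lambda+20\|\bar B\|$. With probability at least $4/5$,*
$$
\Theta+B\prec\lambda'I\quad\text{and}\quad\phi(\Theta+B,\lambda')\le\phi(\Theta,\lambda).
$$

**Proof.** Put $P=(\lambda'I-\Theta)^{-1}$. Then
$$
\mathbb E\operatorname{tr}(PB)\le\frac1{20},\qquad \mathbb E\operatorname{tr}(\bar BPBP)\le\|\bar B\|\operatorname{tr}(\bar BP^2).
$$
By Markov's inequality, both traces are at most ten times these bounds with probability at least $4/5$. In that event $P^{1/2}BP^{1/2}\preceq I/2$. Hence $\Theta+B\prec\lambda'I$ and $(\lambda'I-\Theta-B)^{-1}\preceq P+2PBP$. Therefore
$$
\phi(\Theta+B,\lambda')\le\operatorname{tr}\big[\bar B\big(P+(\lambda'-\lambda)P^2\big)\big]\le\phi(\Theta,\lambda).\qquad∎
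$$

### C. The partition theorem

**Theorem 1.** *[Interleaved Areas] There is an absolute constant $c_0$ with the following property. Let $c_0\le s\le N$. Suppose that $\|H_{ij}\|\le1/N$ for all $i,j$, and that $H$ has resolution $\omega$ at level $r=s/c_0$. Then there are a partition into areas of at most $s$ buses and a gain $M$ for it such that*
$$
\|M\|\lesssim1,\qquad \|(H-M)^TH\|^2\lesssim\omega^2\Big(\frac1s+\frac sN\Big).\tag{10}
$$
*The implied constants are absolute.*

Each area will have three parts. The first reconstructs the error profile of the whole network. The second samples the residual of this reconstruction. The third consists of buses whose measurements are not used.

**Proof.** We may assume $H\ne0$. We will choose $c_0\ge2^{14}$ at the end, and until then the implied constants do not depend on it.

In this proof, $j$ ranges over the $2N$ columns $h_j$ of $H$. Their entries satisfy $|h_{ij}|\le1/N$ and $\sum_jh_{ij}^2\le1/N$. We write $j\in S$ if the bus of column $j$ lies in $S$. The diagonal indicator matrix of $S$ is $I_S$.

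Let $K$ be the power of two in $(2^{-14}N/r,\ 2^{-13}N/r]$, so that $2\le K\le N$. Put
$$
\Lambda=\frac KN+\frac1K,\qquad \Sigma=H^TH+\omega^2I,\qquad V=H\Sigma^{-1/2}.
$$
Let $v_i^T$ be the rows of $V$. By (9),
$$
\|V\|\le1,\qquad\|v_i\|^2\le\delta:=\frac{2^{-13}}K,\qquad\operatorname{tr}(V^TV)\le\frac NK.\tag{11}
$$
For a set $S$ of buses, define
$$
\Gamma_S=\sum_{i\in S}v_iv_i^T,\qquad g_j(S)=\sum_{i\in S}h_{ij}v_i=V^TI_Sh_j.
$$
Note that $\|g_j(S)\|\le N^{-1/2}$.

*Step 1: Groups that reconstruct the error profile.* We split $\mathcal N$ repeatedly by Fact 1. Suppose that a set $S$ at level $k$ satisfies $\|2^k\Gamma_S-V^TV\|\le1$. Then $\|\Gamma_S\|\le2^{1-k}$, and its two parts $S^\pm$ satisfy
$$
\|2^{k+1}\Gamma_{S^\pm}-2^k\Gamma_S\|\le4\sqrt{2^{k+1}\delta}.
$$
Until there are $4K$ parts, these errors sum to at most $14\sqrt{4K\delta}<1/2$. We obtain $4K$ disjoint *groups* $S$ that cover $\mathcal N$, each with
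$$
\|4K\Gamma_S-V^TV\|\le\frac12,\qquad\|\Gamma_S\|\le\frac3{8K}.\tag{12}
$$
For a group $S$, define
$$
G_S=I-V^TV+4K\Gamma_S,\qquad R_S=4K\,VG_S^{-1}V^TI_S,\qquad F_S=\omega G_S^{-1}\Sigma^{-1/2}.
$$
By (12), $\|G_S^{-1}\|\le2$ and $\|F_S\|\le2$. The operator $R_S$ uses only the measurements in $S$. Since $I-V^TV=\omega^2\Sigma^{-1}$,
$$
(I-R_S)H=VG_S^{-1}(G_S-4K\Gamma_S)\Sigma^{1/2}=\omega VF_S.\tag{13}
$$

*Step 2: A pool for sampling.* Pair the groups arbitrarily. From each pair, put one group in a *reserve* and the buses of the other in a *pool* $W_1$. Let $\beta_{1j}=g_j(\mathcal N)-2g_j(W_1)$. If the choices are independent and uniform, then
$$
\mathbb E\|\beta_{1j}\|^2\le2\sum_S\|g_j(S)\|^2\le2\sum_S\|\Gamma_S\|\,\|I_Sh_j\|^2\le\frac3{4KN}.
$$
Fix a choice with
$$
\sum_j\|\beta_{1j}\|^2\le2/K.\tag{14}
$$
Call a reserve group *small* if it has at most $2N/K$ buses. More than $3K/2$ of the $2K$ reserve groups are small.

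*Step 3: The estimators.* For $\kappa=1,\dots,K$, we will select an unused small reserve group $S_\kappa$ and a set $Q_\kappa\subseteq W_\kappa$, and put $W_{\kappa+1}=W_\kappa\setminus Q_\kappa$. Area $\kappa$ will contain $S_\kappa\cup Q_\kappa$.

If column $j$ ends up in area $\kappa$, the corresponding column of $M$ will be
$$
m_{\kappa j}=4KI_{Q_\kappa}h_j+R_{S_\kappa}^T\big(h_j-4KI_{Q_\kappa}h_j\big).\tag{15}
$$
It is supported on $S_\kappa\cup Q_\kappa$. By (13),
$$
H^T(h_j-m_{\kappa j})=\omega f_{\kappa j},\qquad f_{\kappa j}=F_{S_\kappa}^Ty_{\kappa j},\qquad y_{\kappa j}=g_j(\mathcal N)-4Kg_j(Q_\kappa).\tag{16}
$$
Put $n_\kappa=2K-\kappa+1$, so that $n_\kappa\ge K$ for $\kappa\le K+1$. Define the bias of the pool and the sampling error by
$$
\beta_{\kappa j}=g_j(\mathcal N)-\frac{4K}{n_\kappa}g_j(W_\kappa),\qquad
\xi_{\kappa j}=4K\Big(g_j(Q_\kappa)-\frac{g_j(W_\kappa)}{n_\kappa}\Big).
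$$
Direct substitution gives
$$
\beta_{\kappa+1,j}=\beta_{\kappa j}+\frac{\xi_{\kappa j}}{n_{\kappa+1}},\qquad
y_{\kappa j}=\beta_{\kappa j}-\xi_{\kappa j}=\beta_{\kappa+1,j}-\Big(1+\frac1{n_{\kappa+1}}\Big)\xi_{\kappa j}.\tag{17}
$$

*Step 4: Sequential selection.* Suppose that the choices before step $\kappa$ are fixed. Draw $S_\kappa$ uniformly from the unused small reserve groups, of which there are at least $K/2$. Independently, include each bus of $W_\kappa$ in $Q_\kappa$ with probability $1/n_\kappa$, independently across buses. Then
$$
\mathbb E\,\xi_{\kappa j}\xi_{\kappa j}^T\preceq\frac{16K}{N^2}V^TV.
$$
If the bus $i$ of column $j$ lies in $W_\kappa$, conditioning on $i\in Q_\kappa$ adds at most $16K^2N^{-2}v_iv_i^T$ to this bound.

Introduce the weights $\theta_{\kappa j}=1/K+\mathbf 1[j\in S_\kappa]+\mathbf 1[j\in Q_\kappa]$. Their three terms give, respectively,
$$
\mathbb E\Big[\sum_j\theta_{\kappa j}\xi_{\kappa j}\xi_{\kappa j}^T\ \Big|\ S_\kappa\Big]\preceq\frac{32+64+64}N\,V^TV.\tag{18}
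$$
Consequently the matrix $B_\kappa=\sum_j\theta_{\kappa j}F_{S_\kappa}^T\xi_{\kappa j}\xi_{\kappa j}^TF_{S_\kappa}$ satisfies
$$
\mathbb EB_\kappa\preceq\bar B:=\frac{320}{NK}\sum_{S\text{ in the reserve}}F_S^TV^TVF_S.
$$
The sum runs over all $2K$ reserve groups, so $\bar B$ is the same at every step. By (11), $\|\bar B\|\lesssim1/N$ and $\operatorname{tr}\bar B\lesssim1/K$.

We also track the biases, freezing each one after its bus is selected. Let $\hat\xi_\kappa$ concatenate the vectors $\xi_{\kappa j}$ over $j$, with zero blocks for the columns selected before step $\kappa$. Let $\hat\beta_1$ concatenate the $\beta_{1j}$, and put $\hat\beta_{\kappa+1}=\hat\beta_\kappa+\hat\xi_\kappa/n_{\kappa+1}$. Independence across buses and the Cauchy–Schwarz inequality give
$$
\mathbb E\langle\hat\beta_\kappa,\hat\xi_\kappa\rangle^2\le16K\sum_i\Big(\sum_jh_{ij}^2\Big)\sum_j(v_i^T\hat\beta_{\kappa j})^2\le\frac{16K}N\|\hat\beta_\kappa\|^2.
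$$
By Markov's inequality, each of the following bounds fails with probability at most $1/10$:
$$
|Q_\kappa|\le\frac{10N}K,\qquad
\sum_j\theta_{\kappa j}\|\xi_{\kappa j}\|^2\le\frac{1600}K,\qquad
\langle\hat\beta_\kappa,\hat\xi_\kappa\rangle^2\le\frac{160K}N\|\hat\beta_\kappa\|^2.\tag{19}
$$
Apply Lemma 5 with $B=B_\kappa$ and
$$
\Theta=\sum_{\ell<\kappa}B_\ell,\qquad\lambda=20\operatorname{tr}\bar B+20(\kappa-1)\|\bar B\|.
$$
Its hypothesis holds at $\kappa=1$, and its conclusion supplies the hypothesis for the next step. With probability at least $1/2$, its conclusion and (19) hold together. Fix such an outcome and continue.

After $K$ steps,
$$
\Big\|\sum_\kappa B_\kappa\Big\|\le20\operatorname{tr}\bar B+20K\|\bar B\|\lesssim\Lambda.\tag{20}
$$
By (19), $\|\hat\xi_\kappa\|^2\le1600$ and
$$
\|\hat\beta_{\kappa+1}\|^2-\|\hat\beta_\kappa\|^2\lesssim\frac{\|\hat\beta_\kappa\|}{\sqrt{NK}}+\frac1{K^2}.
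$$
Let $\beta_*=\max_{\kappa\le K+1}\|\hat\beta_\kappa\|$. Summing and using (14) gives $\beta_*^2\lesssim1/K+\beta_*\sqrt{K/N}$. Therefore
$$
\beta_*^2\lesssim\Lambda.\tag{21}
$$

*Step 5: Bounds on errors and gains.* Let $O$ be the set of buses that were never selected. By (16) and (17),
$$
f_{\kappa j}f_{\kappa j}^T\preceq8\|\beta_{\kappa+1,j}\|^2I+8F_{S_\kappa}^T\xi_{\kappa j}\xi_{\kappa j}^TF_{S_\kappa}.
$$
If $j\in S_\kappa\cup Q_\kappa$, then $\beta_{\kappa+1,j}$ is block $j$ of $\hat\beta_{K+1}$. If $j\in O$, it is block $j$ of $\hat\beta_{\kappa+1}$. Hence (20) and (21) give
$$
\Big\|\sum_\kappa\sum_{j\in S_\kappa\cup Q_\kappa}f_{\kappa j}f_{\kappa j}^T+\frac1K\sum_\kappa\sum_{j\in O}f_{\kappa j}f_{\kappa j}^T\Big\|\lesssim\Lambda.\tag{22}
$$

The second term of (15) equals $4KI_{S_\kappa}VG_{S_\kappa}^{-1}y_{\kappa j}$. Thus (12) and (19) imply
$$
\|m_{\kappa j}\|^2\lesssim K/N+K\|y_{\kappa j}\|^2.
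$$
We have $\|y_{\kappa j}\|\le5/\sqrt N+\|\xi_{\kappa j}\|$ and $\sum_j\theta_{\kappa j}\lesssim N/K$. With (19), this yields
$$
\sum_j\theta_{\kappa j}\big(K/N+\|m_{\kappa j}\|^2\big)\lesssim1\quad\text{for every }\kappa.\tag{23}
$$
Finally, $\|y_{\kappa j}\|\le N^{-1/2}+4K|Q_\kappa|\sqrt\delta/N\lesssim K^{-1/2}$. So for every $\kappa$ and $j$,
$$
\|f_{\kappa j}\|^2\lesssim\Lambda,\qquad\|m_{\kappa j}\|^2\lesssim1.\tag{24}
$$

*Step 6: The remaining buses.* Assign each bus $i\in O$ independently to a uniformly random area $\kappa$. If $j,j'$ are its two columns, associate with this choice the vector
$$
w_i=\Big(\Lambda^{-1/2}f_{\kappa j},\ \ \Lambda^{-1/2}f_{\kappa j'},\ \ \big(K/N+\|m_{\kappa j}\|^2+\|m_{\kappa j'}\|^2\big)^{1/2}\iota_\kappa\Big),
$$
where $\iota_\kappa$ is the $\kappa$th coordinate vector of $\mathbb R^K$.

By (24), $\|w_i\|^2\lesssim1$. The outer product of a vector with three blocks is at most three times its block diagonal part. Hence (22) and (23) give $\|\sum_i\mathbb Ew_iw_i^T\|\lesssim1$. By Fact 2, some assignment has $\|\sum_iw_iw_i^T\|\lesssim1$. Fix it, let $\kappa(j)$ be the area of column $j$, and let $M$ have the columns $m_{\kappa(j)j}$.

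The first two diagonal blocks of $\sum_iw_iw_i^T$, together with (22), show that
$$
\|(H-M)^TH\|^2=\omega^2\Big\|\sum_jf_{\kappa(j)j}f_{\kappa(j)j}^T\Big\|\lesssim\omega^2\Lambda.
$$
The third block, together with (23), shows that each diagonal block of $M$ has bounded Frobenius norm. Thus $\|M\|\lesssim1$. It also shows that every area has at most $c_1N/K\le2^{14}c_1r$ buses, for an absolute constant $c_1\ge1$.

Take $c_0=2^{14}c_1$ and discard any empty areas. The areas then have at most $s$ buses, and $\Lambda\asymp1/s+s/N$. ∎

The partition and the gain are constructed from the plant alone. They do not depend on the costs, the capability sets or the load.

## V. Value of Communication Links

### A. Limited area size

**Theorem 2.** *[Optimal Trade-off] Let Assumption 1 hold, and let $s$ be an integer with $1\le s\le N/100$. With constants depending only on $\eta$ and $\gamma\nu$,*
$$
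\begin{aligned}
\sup_{\text{all }H}\mathcal L_s(H)&\asymp\frac1s\Big(\frac1s+\frac sN\Big),\\
\sup_{\text{feeders}}\mathcal L_s(H)&\asymp\frac1{s^2}\Big(\frac1s+\frac sN\Big),\\
\sup_{\text{feeders with depth parameter }D}\mathcal L_s(H)&\asymp\min\Big\{\frac1s,\frac N{Ds^2}\Big\}^2\Big(\frac1s+\frac sN\Big),\\
\mathcal L_s(\text{uniform line})&\asymp\frac1{s^4}\Big(\frac1s+\frac sN\Big).
\end{aligned}
$$
*The feeder suprema have the same order when restricted to radial feeders. All upper bounds are attained by gradient feedback with $\|M\|\lesssim1$.*

**Proof.** The lower bounds follow from (5) and Lemma 2 with $b=2s$. For the second line, take $D=1$.

If $s\ge2c_0$, the upper bounds follow from Lemma 4, Theorem 1 and Lemma 3. If $s<2c_0$, every right-hand side is at least $(2c_0)^{-5}$. Singleton areas with $M=0$ then suffice, since $\Delta\le1$. ∎

**Remark 3.** The loss of efficiency in [1] is $\mathrm{LOE}=(U(x)-U(x^o))/U(x^o)$. In the instances of Lemma 1, $U(x^o)\le U(x)\le(\eta+\gamma\nu)N/2$. All our lower bounds therefore hold for the worst-case LOE as well. The upper bounds give the same order of LOE whenever $U(x^o)\gtrsim N$.

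### B. Limited number of links

A partition into $K$ areas can be wired with $N-K$ links, and no fewer. A budget of $N-K$ links therefore permits exactly the partitions with at least $K$ areas. If the links must follow the power lines, the areas on a line feeder are intervals.

**Theorem 3.** *[Contiguous and Interleaved Areas] Let Assumption 1 hold, let $H$ be the uniform line, and let $200\le K\le N$.*

1. *If $\Pi$ consists of intervals and $n$ buses lie outside a largest area, then $\mathcal L(H,\Pi)\asymp n/N$. The game of [1] attains this order. In particular, the optimal loss with $N-K$ links along the power lines is of order $K/N$.*
2. *The optimal loss with $N-K$ freely placed links is of order $(K/N)^5+K^3/N^4$.*

**Proof.** For the first item, $\|H-\tilde H\|_F^2\le2n/N$, so Lemma 3 gives the upper bound.

For the lower bound, use two of the bumps in (6), with $k=\lfloor N/20\rfloor$. Place one at buses $2,\dots,4k+1$ and the other at the last $4k$ buses. This family has strength $\sigma\gtrsim1$. An area other than the chosen largest one has at most $N/2$ buses, so it cannot meet both bumps. The first claim of Lemma 1 applies. The least possible $n$ with at least $K$ areas is $K-1$.

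For the second item, Theorem 2 with $s=\lfloor N/K\rfloor$ gives the upper bound.

For the lower bound, take any partition with at least $K$ areas, and put $\bar s=2N/K$. At least $K/2$ areas have at most $\bar s$ buses. Hence for some integer $i\ge0$, at least $2^{-i-2}K$ areas have sizes in $(2^{-i-1}\bar s,\ 2^{-i}\bar s]$. These areas contain at least $4^{-i-1}N$ buses.

Put $s'=\lfloor2^{-i}\bar s\rfloor\ge1$, and use the family of Lemma 2 with $b=2s'$. The first claim of Lemma 1 gives
$$
\mathcal L(H,\Pi)\gtrsim4^{-i}(s')^{-5}\ge\bar s^{-5}.
$$
The second claim, applied to one of these areas, gives
$$
\mathcal L(H,\Pi)\gtrsim(s')^{-3}/N\ge\bar s^{-3}/N.\qquad∎
$$

Thus two contiguous halves of the uniform line lose a constant under every semi-local scheme. Interleaved areas of at most $\sqrt N$ buses use fewer links and lose only $O(N^{-5/2})$.

### C. Random areas

A weaker rate needs no design. It holds for the game of [1] with one weight changed, and for an arbitrary fixed operating point.

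**Proposition 1.** *Assume the first two items of Assumption 1, and fix any $\bar z\in\mathbb R^N$. Assign the buses independently and uniformly to $K\le N$ areas. Let area $\kappa$ minimize $\frac{K\eta}2\|e_\kappa\|^2+\gamma\sum_{j\in A_\kappa}C_j(x_j)$. For every $\delta>0$, with probability at least $1-\delta-8\tau^2K/N$, the Nash equilibrium $x^*$ is unique and*
$$
U(x^*)-U(x^o)\le\frac{8\tau K}{\delta N}\,U(x^o).
$$

**Proof.** The pseudo-gradient is $\Phi_M$ with $M=K\tilde H$ and $e=Hx+\bar z-\mu$. For a fixed bus $j$, the variables $1-K\mathbf 1[i\text{ shares the area of }j]$, $i\ne j$, are independent, with mean zero and variance $K-1$. So for every fixed $w\in\mathbb R^N$,
$$
\mathbb E\|(H-M)^Tw\|^2\le\Big(\frac KN+\frac{K^2}{N^2}\Big)\|w\|^2\le\frac{2K}N\|w\|^2.
$$
Apply this to the columns of $H$ and to the error $e^o$ at $x^o$. Write $\zeta(x)=\|(H-M)^Te(x)\|$. With the stated probability,
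$$
\tau\Delta\le\frac12,\qquad\zeta(x^o)^2\le\frac{2K}{\delta N}\|e^o\|^2.
$$
The uniqueness claim and the first inequality of Lemma 3 hold for any $\bar z$. The variational inequalities for $x^*$ and $x^o$ give $\|x^*-x^o\|\le\tau\zeta(x^*)$. Hence $\zeta(x^*)\le\zeta(x^o)+\tau\Delta\,\zeta(x^*)$, and so $\zeta(x^*)\le2\zeta(x^o)$. The result follows from (8) and $\eta\|e^o\|^2\le2U(x^o)$. ∎

## VI. Asynchronous and Dynamic DSM Algorithm

Let the load $d^{(t)}$ vary with time, while the costs and capability sets stay fixed. Write $U^{(t)}$ for the resulting objective and $\check z^{(t)}$ for the measurements. Starting from $x^{(0)}\in\mathcal X$, an area that is active at time $t$ performs
$$
x_\kappa^{(t+1)}=\mathbb P_\kappa\Big[x_\kappa^{(t)}-\epsilon\Big(\eta M_{\kappa\kappa}^T(\check z_\kappa^{(t)}-\mu_\kappa)+\gamma\nabla_\kappa C(x^{(t)})\Big)\Big].\tag{25}
$$
The other areas keep their injections. This is the update of [1] with $M$ in place of $\tilde H$.

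**Assumption 2.** *Every area is active at least once in any $T$ consecutive slots. For all $t$,*
$$
\|d^{(t+1)}-d^{(t)}\|^2\le NB_1,\qquad\|\check z^{(t)}-z^{(t)}\|^2\le NB_2.
$$

**Theorem 4.** *[Tracking the Optimum] Let Assumption 1 hold at every time, let Assumption 2 hold, and let $0<\epsilon\le1/(\eta+\gamma L)$. Put $J_t=U^{(t)}(x^{(t)})-\min_{\mathcal X}U^{(t)}$ and $\alpha=\epsilon\gamma\nu/(12T^2)$. For every gain $M$ and all integers $t,k\ge0$,*
$$
\frac{J_{t+kT}}N\le2(1+\alpha)^{-k}\frac{J_t}N+c\,\big(\Delta^2+B_1+\|M\|^2B_2\big),
$$
*where $c$ depends only on $\eta,\gamma\nu,\epsilon$ and $T$.*

**Proof.** We use the descent argument for partially asynchronous methods; compare [17]. Fix the window $t,\dots,t+T-1$ and put $U=U^{(t)}$. At a time $l$ in this window, the direction in (25) is the area's part of $\nabla U(x^{(l)})+\psi^{(l)}$, where
$$
\|\psi^{(l)}\|\le\zeta:=\eta\sqrt N\big(3\Delta+T\sqrt{B_1}+\|M\|\sqrt{B_2}\big).
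$$
Put $\delta^{(l)}=x^{(l+1)}-x^{(l)}$. The gradient of $U$ is $1/\epsilon$-Lipschitz, so the projection inequality gives
$$
U(x^{(l+1)})-U(x^{(l)})\le-\frac{\|\delta^{(l)}\|^2}{2\epsilon}+\zeta\|\delta^{(l)}\|\le-\frac{\|\delta^{(l)}\|^2}{4\epsilon}+\epsilon\zeta^2.
$$
Let $x'=x^{(t+T)}$ and $J'=U(x')-\min_{\mathcal X}U$. Summing over the window,
$$
\sum_l\|\delta^{(l)}\|^2\le4\epsilon\big(J_t-J'+T\epsilon\zeta^2\big).\tag{26}
$$

If $l$ is the last active time of area $\kappa$ in the window, then
$$
-\delta_\kappa^{(l)}/\epsilon-\nabla_\kappa U(x^{(l)})-\psi_\kappa^{(l)}
$$
lies in the normal cone of $\mathcal X_\kappa$ at $x'_\kappa$. Stack these vectors and add $\nabla U(x')$ to obtain a vector $\rho$. Strong convexity gives $2\gamma\nu J'\le\|\rho\|^2$. Grouping the areas by their last active time,
$$
\|\rho\|^2\le3\sum_l\Big(\frac{\|\delta^{(l)}\|^2+\|x'-x^{(l)}\|^2}{\epsilon^2}+\zeta^2\Big)\le\frac{6T^2}{\epsilon^2}\sum_l\|\delta^{(l)}\|^2+3T\zeta^2.
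$$
With (26), this yields $(1+\alpha)J'\le J_t+2\epsilon T\zeta^2$.

The difference $U^{(t+T)}-U$ is affine, with gradient of norm at most $\zeta$. Let $x^o$ minimize $U$. Strong convexity gives
$$
J_{t+T}\le J'+\zeta\|x'-x^o\|+\frac{\zeta^2}{2\gamma\nu}\le\Big(\sqrt{J'}+\frac\zeta{\sqrt{2\gamma\nu}}\Big)^2.
$$
Therefore
$$
\sqrt{J_{t+T}}\le(1+\alpha)^{-1/2}\sqrt{J_t}+\Big(\sqrt{2\epsilon T}+\frac1{\sqrt{2\gamma\nu}}\Big)\zeta.
$$
Iterating and squaring completes the proof. ∎

For the designs of Theorem 2, the long-run excess cost per bus is thus at most a constant times the sum of the stated rate, $B_1$ and $B_2$. The step size, the contraction factor and this constant are independent of $N$ and $s$. In particular, the bound $\|M\|\lesssim1$ means that the improved accuracy does not amplify measurement errors by more than a constant.

## VII. Concluding Remarks

For linearized DSM with bounded loads and fixed strongly convex cost weights, we have determined the order of the smallest worst-case equilibrium loss permitted by a given area size, for general plants, for feeders with a common R/X ratio, and for the uniform line. On the uniform line, the game of [1] is already order-optimal for contiguous areas. Any improvement in order has to come from choosing different areas.

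The constants in Theorem 1 are large, and we have not determined the sharp dependence on $\tau$. The partition is shown to exist, and we make no claim about its computational cost. Recent polynomial-time Kadison–Singer partitions [18] suggest a route to an efficient construction. Proposition 1 gives an immediately usable alternative with explicit constants and a slower rate.
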